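# On the Price of Greedy Prediction: Tight Bounds for Top-Down Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard algorithms for growing decision trees, such as ID3, C4.5 and CART, repeatedly measure the variable that best predicts the outcome. How large can the resulting tree be when a small tree exists? For a monotone Boolean outcome computed by a tree with $s$ leaves, under the uniform distribution and at error $\varepsilon$, Blanc, Lange and Tan placed the answer between $s^{\tilde\Omega((\log s)^{1/4})}$ and $s^{O(\sqrt{\log s}/\varepsilon)}$.

We close this gap by improving both bounds. For $1/s\le\varepsilon\le1/4$, the worst-case size is
$$s^{\Theta\left(\sqrt{\log s}\,\log^{3/2}(1/\varepsilon)\right)}.$$
For arbitrary outcomes and the rule that measures the most influential variable, it is $s^{\Theta(\log s\,\log(1/\varepsilon))}$. The lower bounds hold for every order of growth and every way of breaking ties. They parallel an observation from the study of actionability: a measurement that reveals which factor is pivotal can predict the outcome less well than the factor itself.

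## 1 Introduction

Decision trees guide choices in medicine, education and lending, largely because a small tree can be read and checked. They are usually grown from the top down. Each node measures whichever variable is most informative about the outcome, given the answers so far (Breiman et al., 1984; Quinlan, 1986, 1993).

Consider an advisor who wants to know whether a student will finish a degree. The answer depends on the student's preparation in the subject they will specialize in. That subject can be inferred from many small records, each of which says almost nothing about completion. A sensible advisor reads these records first and then tests one subject. An advisor who always takes the most predictive measurement may test every subject before opening the records. How wasteful can the second advisor be?

Liu, Barocas, Kleinberg and Levy (2023) isolated a similar reversal when comparing prediction with intervention. For the outcome $X_1\wedge X_2$, their *pivotal measurement* $X_1\wedge\neg X_2$ identifies a state whose change would alter the outcome. It ranks above $X_1$ as a guide to action and below $X_1$ as a predictor. We show that such a reversal also governs the cost of prediction itself, once measurements are chosen one at a time.

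The best previous bounds that we know of are due to Blanc, Lange and Tan (2020a). Their lower bound for monotone outcomes refuted conjectures of Fiat and Pechyony (2004) and Lee (2009) that top-down trees are close to optimal. It left open the true rate, in both the optimal size $s$ and the error $\varepsilon$. The table gives the *logarithm* of the worst-case size for $1/s\le\varepsilon\le1/4$.

| Outcome | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| Monotone | $\tilde\Omega(\log^{5/4}s)$ | $O(\varepsilon^{-1}\log^{3/2}s)$, or the bound below | $\Theta(\log^{3/2}s\cdot\log^{3/2}\frac1\varepsilon)$ |
| Arbitrary | $\tilde\Omega(\log^{2}s)$ | $O(\log^2s\cdot\log\frac1\varepsilon)$ | $\Theta(\log^2s\cdot\log\frac1\varepsilon)$ |

Section 2 defines greedy trees. Section 3 turns the advising example into a construction that gives the tight lower bound for every fixed error below $1/2$. Section 4 proves the full result. It reduces the dependence of the monotone upper bound from $1/\varepsilon$ to $\log^{3/2}(1/\varepsilon)$, and it nests three layers of pivotal measurements to match that bound. Section 5 discusses related work and the origins of our tools.

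## 2 Model

Logarithms are to base two unless written $\ln$. The model has three elements.

- *Outcome.* The outcome is $f:\{0,1\}^n\to\{0,1\}$, evaluated on a uniform input. The best constant prediction has error $\mathrm{err}(f)=\min(\mathbb Ef,1-\mathbb Ef)$.
- *Influence.* A variable $x$ is *pivotal* if flipping it changes $f$. The probability of this event is $\mathrm{Inf}_x(f)$, and $I(f)=\sum_x\mathrm{Inf}_x(f)$.
- *Trees.* A node $\rho$ of a decision tree fixes the variables queried above it, leaving a function $f_\rho$. The *size* of a tree is its number of leaves. Its *error* is $\mathbb E\,\mathrm{err}(f_\ell)$, where $\ell$ is the leaf reached by a random input. We say that $f$ has size at most $s$ if a tree of size at most $s$ computes it exactly.

### 2.1 Greedy trees

**Definition 1.** A tree is **greedy** for $f$ if, at every internal node $\rho$, the function $f_\rho$ is nonconstant and the queried variable has maximum influence on $f_\rho$.

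Every greedy tree extends to a *complete* greedy tree, meaning one of error zero.

Practical algorithms maximize the drop in an impurity function $\mathcal G$, such as binary entropy or the Gini index $4\mu(1-\mu)$. For a monotone function of mean $\mu$, querying a variable of influence $u$ gives the drop
$$\mathcal G(\mu)-\tfrac12\mathcal G(\mu+u/2)-\tfrac12\mathcal G(\mu-u/2).$$
Both impurities take values in $[0,1]$ and satisfy $\mathcal G''\le-4$. The drop is therefore strictly increasing in $u$ and lies in $[u^2/2,1]$. Thus ID3, C4.5 and CART, run with exact statistics on a monotone outcome, build greedy trees.

A **top-down algorithm** grows a greedy tree until its error is at most $\varepsilon$. We allow any of three rules for choosing the next leaf to split:

1. smallest depth;
2. largest product of leaf probability and maximum influence;
3. for monotone outcomes, largest product of leaf probability and impurity drop.

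### 2.2 Standard facts

**(F1)** In a tree of size $s$, a random input reaches depth at least $j$ with probability at most $s2^{-j}$.

**(F2)** We have $\mathrm{Inf}_x(f)\le2\,\mathbb Ef$ and $|\mathrm{Inf}_x(f)-\mathrm{Inf}_x(g)|\le2\Pr(f\ne g)$.

**(F3)** For $Z\ge0$, the probability that $\mathbb E[Z\mid\rho]\ge a$ at some node $\rho$ on the path of a random input is at most $\mathbb EZ/a$. This is Doob's maximal inequality.

**(F4)** If $f$ has size at most $s$, where $s\ge2$, then
$$\max_x\mathrm{Inf}_x(f)\ \ge\ \frac{4\,\mathbb Ef\,(1-\mathbb Ef)}{\log s}\ \ge\ \frac{2\,\mathrm{err}(f)}{\log s}.$$
This is the inequality of O'Donnell, Saks, Schramm and Servedio (2005).

## 3 Illustrative example with one pivotal measurement

### 3.1 Selectors, tribes and blocks

Take Boolean *switches* $S_j$ and functions $g_j$, such that no switch shares a variable with any of the functions. Define
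$$\mathrm{Sel}(S;g)=\bigvee_j(S_j\wedge g_j)\ \vee\ \bigvee_{j<j'}(S_j\wedge S_{j'}).$$
This is monotone in all its arguments. The value $g_j$ is pivotal exactly when $S_j$ is the only switch on. With two switches, that event for $g_1$ is $S_1\wedge\neg S_2$, which has the form of the pivotal measurement of Liu et al. For a variable $x$ outside the switches,
$$\mathrm{Inf}_x(\mathrm{Sel}(S;g))=\sum_j\Pr(\text{only }S_j\text{ is on})\,\mathrm{Inf}_x(g_j).\tag{1}$$

We want switches that are cheap to evaluate although each of their variables has little influence. A *tribe* is a conjunction of an ordered set of variables. A list of $T$ disjoint tribes *overflows* if the numbers of leading ones in its tribes sum to at least $3T$. Overflow is a monotone event, so we can use it to cut off an evaluation without losing monotonicity.

**Lemma 3.1.** *A list of $T$ disjoint tribes overflows with probability at most $e^{-T/2}$. A tree of depth at most $4T$ decides whether it overflows and, if it does not, evaluates every tribe.*

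*Proof.* Read each tribe in order until its first zero or its end, and halt once $3T$ ones have been seen. At most $T$ zeros are read, so the depth is at most $4T$. Pad the answers with fresh bits to length $4T$. Overflow requires at least $3T$ ones among these fair bits, and Hoeffding's inequality gives the bound. ∎

A *block* is the majority or the parity of $k$ variables, where $k$ is odd. Put $\theta=k^{-1/2}$ for majority and $\theta=1$ for parity. A block has mean $1/2$ and influences at most $\theta$. Majority blocks will give our monotone examples, and parity blocks the others.

Call a block *steady* on a path if the following holds at every node where at most $k/2$ of its variables have been queried: each remaining variable has influence at least $c_0\theta$ on the restricted block.

**Lemma 3.2.** *There is an absolute constant $c_0\in(0,1]$ such that the following holds for large $k$. Given any decision tree and disjoint blocks, there are independent events, one per block and each of probability at least $0.99$, which imply that the corresponding blocks are steady.*

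*Proof.* Parity blocks are always steady. For majority, extend the tree to query every variable, and list each block's answers in the order received. These lists and the values outside the blocks determine the input. Hence the lists are independent uniform strings.

Write the answers as signs. By Kolmogorov's inequality, all partial sums of a given list lie within $\pm10\sqrt k$ with probability at least $0.99$. An unqueried variable is pivotal when the other unqueried signs cancel the current sum. If at most $k/2$ variables have been queried, there are between $(k-1)/2$ and $k$ such signs, and the required sum has the right parity. By the local limit theorem for the binomial distribution, cancellation has probability at least $c_0/\sqrt k$. ∎

### 3.2 The cost of ignoring the switches

**Proposition 3.3.** *There is $c>0$ such that, for all large $s$, some monotone $f$ of size at most $s$ has this property: every greedy tree of size at most $2^{c\log^{3/2}s}$ has error $1/2-o(1)$ as $s\to\infty$. Without monotonicity, the same holds with $2^{c\log^2s}$.*

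*Proof.* Let $w$ be the largest integer with $6\cdot2^w\le\log s$. Let $\lambda\approx1.146$ solve $(1+\lambda/2)e^{-\lambda}=1/2$, and set
$$k=2^w+1,\qquad t=\lceil16/(c_0\theta)\rceil,\qquad h=\lceil\lambda2^w/t\rceil,\qquad T=ht.$$
Take $h$ blocks $Y_j$ and $h$ switches $S_j$. Each switch is a disjunction of $t$ tribes of width $w$, and all blocks and tribes are disjoint. Let $f=\mathrm{Sel}(S;Y)\vee O$, where $O$ is the overflow of the $T$ tribes. By Lemma 3.1, $f$ has a tree of depth at most $4T+k\le6\cdot2^w$, so it has size at most $s$.

As $w\to\infty$, we have $h\to\infty$, and the number of switches that are on converges to a Poisson variable of mean $\lambda$. Hence $\mathbb Ef\to1/2$. The probability $\pi$ that only $S_j$ is on and $O=0$ does not depend on $j$. Since $e^{-\lambda}>1/4$, it eventually exceeds $t2^{-w}/4$.

Consider a node at which no tribe variable has been queried. Every tribe variable has influence at most $2^{1-w}+2e^{-T/2}<3\cdot2^{-w}$. An unqueried variable in a steady block that is at most half read has influence at least $\pi c_0\theta\ge4\cdot2^{-w}$. So a greedy tree reads more than half of every steady block before it touches a tribe.

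With probability $1-o(1)$, at least $h/2$ blocks are steady. If the tree has size at most $2^{hk/8}$, then by (F1) its path has length below $hk/4$ with probability $1-o(1)$. When both events hold, no tribe is touched.

Let $Z=\mathbb E[f\mid Y_1,\dots,Y_h]$. Its variance is $\pi^2h/4\le1/(4h)$. At a leaf $\ell$ that touches no tribe, $\mathbb Ef_\ell=\mathbb E[Z\mid\ell]$. Thus $\mathbb Ef_\ell\to1/2$ in probability, and the error is $1/2-o(1)$. Finally, $hk=\Omega(\theta4^w)$, which gives both claims. ∎

## 4 Main results: tight bounds in size and error

**Theorem 4.1 (Size of top-down trees).** *Let $s$ be sufficiently large and let $1/s\le\varepsilon\le1/4$. Put*
$$D=\big(\log s\cdot\log\tfrac1\varepsilon\big)^{3/2}.$$

1. *On every monotone $f$ of size at most $s$, each top-down algorithm returns a tree of size $2^{O(D)}$.*
2. *For some monotone $f$ of size at most $s$, every greedy tree of error at most $\varepsilon$ has size $2^{\Omega(D)}$.*

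*For arbitrary $f$, both statements hold with $D=\log^2s\cdot\log\frac1\varepsilon$. All implied constants are absolute.*

The upper bound for arbitrary $f$ is due to Blanc, Lange and Tan (2020a). We include it because the same argument covers both cases.

### 4.1 Upper bound

We follow Blanc, Lange and Tan in tracking the total influence that remains at the leaves. The improvement for monotone outcomes comes from bounding this quantity in proportion to the remaining error.

**Lemma 4.2.** *Let $f$ have size at most $s$, let $0<\varepsilon\le1/2$, and put $m=\lceil\log(s/\varepsilon)\rceil$. Then*
$$I(f)\le B\,(\mathrm{err}(f)+\varepsilon),$$
*with $B=2m$ in general and $B=4\sqrt{2m\ln(1/\varepsilon)}$ for monotone $f$.*

*Proof.* Replacing $f(x)$ by $1-f(\mathbf 1-x)$ if necessary, assume that $\mu=\mathbb Ef\le1/2$. Let $\tau$ be the path length in a smallest tree for $f$. By (F1), $\mathbb E(\tau-m)_+\le s2^{-m}\le\varepsilon$. Only queried variables can be pivotal, so $I(f)\le2\,\mathbb E[f\tau]\le2(m\mu+\varepsilon)$.

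For monotone $f$ we have $\mathrm{Inf}_x(f)=2\,\mathbb E[f\cdot(2x-1)]$. Unqueried variables are uniform given the leaf. Hence $I(f)=2\,\mathbb E[f\Sigma]$, where $\Sigma$ is the sum of the signs $2x-1$ along the path.

Let $\Sigma_m$ be this sum stopped after $m$ queries, and put $a=\sqrt{2m\ln(1/\varepsilon)}\ge\sqrt m$. Azuma's inequality gives
$$\mathbb E(\Sigma_m-a)_+\le\int_a^\infty e^{-u^2/2m}\,du\le\frac ma\,\varepsilon\le a\varepsilon.$$
Since $\Sigma\le\Sigma_m+(\tau-m)_+$, we obtain $\mathbb E[f\Sigma]\le a\mu+a\varepsilon+\varepsilon\le2a(\mu+\varepsilon)$. ∎

*Proof of Theorem 4.1, part 1.* Cut a complete greedy tree at depth $j$. Let $e_j$ be its error, and let $\Phi_j$ be the expectation of $I(f_\ell)$ over its leaves. Querying $x$ lowers the expected total influence by exactly the influence of $x$. Restrictions preserve monotonicity and do not increase size. So (F4) and Lemma 4.2 give
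$$\Phi_{j+1}\le\Phi_j-\frac{2e_j}{\log s},\qquad\Phi_j\le B(e_j+\varepsilon).$$

While $e_j>\varepsilon$, it follows that $\Phi_{j+1}\le(1-1/(B\log s))\Phi_j$. Since $\Phi_0\le B$, after $\lceil B\log s\ln(1/\varepsilon)\rceil$ such steps we have $\Phi_j\le B\varepsilon$. Each further step with $e_j>\varepsilon$ removes at least $2\varepsilon/\log s$, so there are at most $B\log s$ of them. Applying this with $\varepsilon/2$, we find $D'=O(D)$ such that $e_{D'}\le\varepsilon/2$ for every complete greedy tree. This settles the first leaf rule.

For the other rules, suppose that the current tree has error above $\varepsilon$. Splitting never increases error, so its leaves of depth at least $D'$ contribute at most $\varepsilon/2$. Some leaf $\ell$ of depth below $D'$ therefore has $\mathrm{err}(f_\ell)>\varepsilon/2$. By (F4), it has a variable of influence at least $\varepsilon/\log s$. Under either rule its priority is at least $2^{-D'-1}(\varepsilon/\log s)^2$.

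A leaf of depth $j$ has priority at most $2^{-j}$. Hence every leaf that is split has depth at most $D'+1+2\log(\varepsilon^{-1}\log s)=O(D)$. ∎

### 4.2 Selecting many blocks at once

For the lower bound, let $L$ be an integer of order $\log(1/\varepsilon)$. We amplify the example of Section 3 in two ways. First, we make the outcome depend on $L$ short blocks in place of one long block, which gains a factor $\sqrt L$ for majority. Second, we force the greedy tree through $L$ successive stages, of which a small tree visits only one.

Throughout, $L$ and $k$ exceed sufficiently large absolute constants. Put
$$q=200L,\qquad M=4^L,\qquad\nu=2^{-15L}.$$
A *panel* is an array of disjoint blocks $Y_{r,b}$, with $r\in[L]$ and $b\in[q]$. We will choose tuples $\sigma^1,\dots,\sigma^M\in[q]^L$, each naming one block per row. The importance of block $(r,b)$ is measured by
$$U_{r,b}=\frac qM\sum_{a:\,\sigma^a_r=b}\ \prod_{r'\ne r}2Y_{r',\sigma^a_{r'}}.$$

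**Lemma 4.3.** *The tuples can be chosen so that $\mathbb EU_{r,b}\le2$ for every $(r,b)$, and the average over $(r,b)$ of $\mathbb E(U_{r,b}-1)^2$ is at most $1/80$.*

*Proof.* Choose the tuples independently and uniformly. Given the panel, $U_{r,b}$ is an average of $M$ independent terms with mean
$$Z=\prod_{r'\ne r}\Big(\frac2q\sum_{b'}Y_{r',b'}\Big).$$
Each term has unconditional second moment at most $q2^L$. Also $\mathbb EZ=1$ and $\mathbb EZ^2=(1+1/q)^{L-1}$. Averaging over both the tuples and the panel,
$$\mathbb E(U_{r,b}-1)^2\le e^{1/200}-1+q2^L/M\le0.006.$$
By Markov's inequality, the second requirement fails with probability at most $0.48$.

The expectation of $U_{r,b}$ over the panel alone is $q/M$ times a $\mathrm{Binomial}(M,1/q)$ variable. By Chebyshev's inequality and a union bound, the first requirement fails with probability at most $Lq^2/M<1/2$. ∎

Fix such tuples. Next choose $M+2^L$ words $c^a\in\{0,1\}^{16L}$ at pairwise Hamming distance at least $4L$. They can be chosen one at a time, because a ball of radius $4L$ covers at most an $e^{-2L}$ fraction of the cube and $e^{2L}\ge2M$.

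Introduce *private* variables $u_{j,0},u_{j,1}$ for $j\in[16L]$, and define
$$C_a=\bigwedge_ju_{j,c^a_j},\qquad g_a=\begin{cases}\bigwedge_rY_{r,\sigma^a_r}&a\le M,\\1&a>M,\end{cases}\qquad H=\mathrm{Sel}(C;g).$$
A *reader* of the panel is $G=H\vee H'$, where $H'$ is a copy of $H$ on the same panel with fresh private variables. A reader has a tree of depth at most $2(32L+Lk)\le4Lk$.

For any node $\rho$, define the panel's *weight* as $\gamma(\rho)=\mathbb E[\Pr(G=1\mid Y)\mid\rho]$. It equals $\mathbb EG_\rho$ as long as no private variable has been queried.

**Lemma 4.4.** *The weight is always at least $\nu/2$, and it is at most $6\nu$ for an untouched panel. If $\rho$ fixes no private variable, then:*

1. *each private variable has influence at most $\gamma(\rho)$ on $G_\rho$;*
2. *the influence on $G_\rho$ of a variable $x$ in block $(r,b)$ is between $1$ and $4$ times*
$$\frac\nu q\,\mathbb E[U_{r,b}\mid\rho]\ \mathrm{Inf}_x\big((Y_{r,b})_\rho\big).$$

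*Proof.* Given $C_a=1$, another switch is on with probability at most $2M\cdot2^{-4L}=2^{1-2L}$. So the probability that only $C_a$ is on lies in $[2^{-16L-1},2^{-16L}]$. The probability that at least two switches are on is at most $4\cdot2^{-16L}\le\nu$.

Let $\psi=\Pr(H=1\mid Y)$. The $2^L$ switches with $g_a=1$ give $\psi\ge\nu/2$, and a union bound gives $\psi\le1/2$. Those switches, the first $M$ switches, and the event that two are on each contribute at most $\nu$ to $\mathbb E\psi$. Since $\Pr(G=1\mid Y)=2\psi-\psi^2$, the bounds on the weight follow.

A private variable of $H$ is pivotal for $G$ only if it is pivotal for $H$ and $H'=0$. Given $Y$, (F2) bounds this probability by $2\psi(1-\psi)\le2\psi-\psi^2$. The same holds for $H'$, which proves part 1.

Changing $Y_{r,b}$ from $0$ to $1$ raises $\psi$ by between $1/2$ and $1$ times
$$2^{-16L}\,2^{-(L-1)}\,\frac Mq\,U_{r,b}=\frac{2\nu}q\,U_{r,b}.$$
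The slope of $2\psi-\psi^2$ lies in $[1,2]$ on $[0,1/2]$. Part 2 follows because $G$ is monotone in the block values and the blocks remain independent under $\rho$. ∎

### 4.3 Selecting among stages

Put $A=10^4/c_0$, and let $\Gamma$ be the least power of two with $\Gamma\ge32A$. Set
$$t=\lceil Aq/\theta\rceil,\qquad h=\lceil Lk/t\rceil,\qquad T=ht.$$
For large $k$ we have $t\le2Aq/\theta\le Lk$, so $Lk\le T\le2Lk$. Let $\kappa_1$ be the power of two with $2^{-16L-1}<T\kappa_1\le2^{-16L}$, and put $\kappa_{i+1}=\kappa_i/\Gamma$. All objects below use fresh variables, except that the readers of a panel share its blocks.

- *Stages.* Stage $i\in[L]$ has $h$ panels with $t$ readers each. Each of its $T$ readers $G_{i,j}$ has its own tribe $K_{i,j}$ of probability $\kappa_i$, which we call a *key*. Put $F_i=\mathrm{Sel}(K_{i,\cdot};G_{i,\cdot})$.
- *Top layer.* Let $\zeta=T\kappa_L\nu/(2L^2)$, and let $\beta$ be the power of two with $\zeta/2<100k\beta\le\zeta$. For $a\in\mathbb Z_L$, let $V_a$ and $V'_a$ each be a disjunction of $100k$ tribes of probability $\beta$. Put
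$$S_i=\bigvee_{a\in\mathbb Z_L}(V_a\wedge V'_{a+i}).$$

Every $S_i$ uses every top tribe. This spreads its influence thinly, while all $L$ switches together remain cheap to evaluate.

Let $O_i$ be the overflow of the keys of stage $i$, and $O_0$ the overflow of the $200Lk$ top tribes. The outcome and its simplified version are
$$f=\mathrm{Sel}\big(S;(F_i\vee O_i)_i\big)\vee O_0,\qquad f^\circ=\mathrm{Sel}(S;F).$$
With majority blocks, $f$ is monotone. To compute it, apply Lemma 3.1 to the top tribes, then to the keys of at most one stage, and then evaluate at most one reader. The depth is at most
$$800Lk+4T+4Lk\le812Lk.\tag{2}$$

Each of the $2L$ disjunctions $V_a,V'_a$ is on with the same probability $\alpha\in[50k\beta,100k\beta]$. By cyclic symmetry, $\pi=\Pr(\text{only }S_i\text{ is on})$ does not depend on $i$, and
$$\pi\ge L\alpha^2(1-\alpha)^{2L-2}\ge L\alpha^2/2.$$
Since $\alpha\ge\zeta/4$, there is an absolute constant $C$, independent of $k$, such that
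$$\delta:=\pi T\kappa_L\nu/4\ \ge\ 2^{1-CL}.\tag{3}$$

At a node $\rho$ that fixes no top variable, every top variable $x$ satisfies
$$\mathrm{Inf}_x(f^\circ_\rho)\le2\beta\Big(\alpha\sum_i\mathbb E[F_i\mid\rho]+2L^2\alpha^2\Big)\le\frac{\pi}{6T}\Big(\sum_i\mathbb E[F_i\mid\rho]+T\kappa_L\nu\Big).\tag{4}$$
For the first inequality, $x$ must be pivotal for its tribe, which has probability $2\beta$. Independently, one of two things must happen. Either at least two other disjunctions are on, or exactly one is on and it pairs with the disjunction of $x$ to select a stage with $F_i=1$. The second inequality uses $2L^2\alpha\le T\kappa_L\nu$ and
$$2\beta\alpha\le\frac{\alpha^2}{25k}\le\frac{2\pi}{25Lk}\le\frac{\pi}{6T}.$$

Put $\eta=e^{-T/4}$. Since $T\ge Lk$, (3) shows that $\eta\le\pi\kappa_L\nu/100$ once $k$ exceeds an absolute constant.

**Definition 2.** A node $\rho$ is **calm** if $\Pr(\text{some key is on}\mid\rho)\le\nu$ and $\Pr(f\ne f^\circ\mid\rho)\le\eta$.

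At the root, these probabilities are at most $2^{1-16L}$ and $(L+1)e^{-T/2}$. By (F3), in any tree the whole path is calm with probability at least $0.98$.

**Definition 3.** A stage is **live** if one of its keys contains no queried zero. A node is **orderly** if no top or private variable has been queried and every stage after the first live stage is untouched.

The next lemma shows that a greedy tree works through the stages in order, and that it reads each panel at length before touching the panel's keys.

**Lemma 4.5.** *Let $\rho$ be a calm, orderly internal node of a greedy tree for $f$, with first live stage $i$.*

1. *The variable queried at $\rho$ belongs to a key or a block of stage $i$.*
2. *Suppose that this is the first query to any key of a given panel, and that the panel has weight at most $600\nu$. Then every steady block of that panel with $\mathbb E[U_{r,b}\mid\rho]\ge1/2$ is more than half read.*

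*Proof.* All probabilities are conditional on $\rho$. Define the *score* of a variable as its influence on $f^\circ_\rho$ divided by $\pi$. By (1), a variable in stage $i'$ has score equal to its influence on $F_{i'}$. By (F2), the score of the queried variable is within
$$4\eta/\pi\le\kappa_i\nu/25\tag{5}$$
of the maximum score.

In stage $i$, let $p_j$ be the probability of key $j$, and let $\gamma_j$ be the weight of its panel. Put $W=\max_jp_j\gamma_j$. A key with no queried zero has $p_j\ge\kappa_i$, so $W\ge\kappa_i\nu/2$.

An unqueried variable of key $j$ is pivotal for that key with probability $2p_j$. The key is pivotal for $F_i$ if its reader is on and all other keys of the stage are off. It can be pivotal only if its reader or another key is on. By calmness, the variable's score lies in
$$\big[\,2p_j(1-\nu)\gamma_j,\ \ 2p_j(\gamma_j+\nu)\,\big].\tag{6}$$
The key attaining $W$ has $0<p_j\le\nu$, so it contains an unqueried variable. The maximum score is thus at least $1.9W$. By (5), the queried variable has score greater than $W$.

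We now check that all variables excluded by part 1 have score at most $W$.

- *Earlier stages.* These have $F_{i'}\equiv0$, so their scores are zero.
- *Private variables of stage $i$.* By (1) and Lemma 4.4, their scores are at most $p_j\gamma_j\le W$.
- *Later stages.* A stage $i'>i$ is untouched. The reasoning behind (6) bounds its key variables by $14\kappa_{i'}\nu$, and its private variables score at most $6\kappa_{i'}\nu$. By (1) and Lemmas 4.3 and 4.4, its block variables score at most
$$t\kappa_{i'}\cdot4\cdot\frac\nu q\cdot2\theta\le16A\kappa_{i'}\nu.$$
Since $\Gamma\ge32A$, all three bounds are at most $\kappa_i\nu/2\le W$.
- *Top variables.* Since $\nu\le2\gamma_j$, we have $\mathbb EF_i\le\sum_jp_j(\gamma_j+\nu)\le3TW$. The later stages have total mean at most $\sum_{i'>i}7T\kappa_{i'}\nu\le TW$. Also $T\kappa_L\nu\le2TW$. By (4), top variables score at most $W$.

This proves part 1.

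For part 2, all $t$ keys of the panel still have probability $\kappa_i$. By (6), the queried variable has score at most $1202\kappa_i\nu$. Suppose that one of the stated blocks were at most half read. By (1) and Lemma 4.4, its unqueried variables would have score at least
$$t\cdot\frac{\kappa_i}2\cdot\frac\nu q\cdot\frac12\cdot c_0\theta\ \ge\ 2500\,\kappa_i\nu.$$
This contradicts (5). ∎

### 4.4 Lower bound

*Proof of Theorem 4.1, part 2.* Take a greedy tree for $f$ with error at most $\delta/2$, and follow a random input to its leaf $\ell$. Call a block *robust* if three conditions hold:

- the block is steady;
- $\mathbb E[U_{r,b}\mid\rho]\ge1/2$ at every node of the path;
- its panel has weight at most $600\nu$ at every node of the path.

The first condition fails with probability at most $0.01$ by Lemma 3.2. So does the third, by (F3) and Lemma 4.4. If the second fails at $\rho$, then $\mathbb E[(U_{r,b}-1)^2\mid\rho]>1/4$. By (F3) and Lemma 4.3, this has probability at most $0.05$ on average over the blocks of a panel.

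By Markov's inequality, at least half of the blocks in stages $1,\dots,L-1$ are robust with probability at least $0.86$. Let $\mathcal E$ be the event that this holds and the whole path is calm. Then $\Pr(\mathcal E)\ge0.84$.

The root is orderly. On $\mathcal E$, part 1 of Lemma 4.5 shows by induction that every node of the path at which stage $L$ is untouched is orderly. There are two cases.

*Case 1: stage $L$ is untouched at $\ell$.* Then
$$\mathbb Ef_\ell\ge\pi\,\mathbb EF_L\ge\pi\cdot T\cdot\frac{\kappa_L}2\cdot\frac\nu2=\delta,\qquad\mathbb Ef_\ell\le L^2\alpha^2+\eta\le\frac12.$$
So $\mathrm{err}(f_\ell)\ge\delta$. The tree has error at most $\delta/2$, so this case has probability at most $1/2$.

*Case 2: stage $L$ has been touched.* At its first query, no earlier stage was live. Hence every panel of an earlier stage had already received a query to one of its keys. Apply part 2 of Lemma 4.5 at the first such query for each panel. Every robust block in these stages is more than half read, so the depth of $\ell$ is at least
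$$N=\frac12\,(L-1)\,h\,Lq\cdot\frac k2=\Omega(L^3k^2\theta).$$
Here we used $hq=Tq/t\ge Lk\theta/(2A)$.

Case 2 has probability at least $0.34$. By (F1), the tree has at least $2^N/3$ leaves.

It remains to choose the parameters. Set $L=\lfloor c\log(1/\varepsilon)\rfloor$ for a small absolute constant $c\le1/C$. If $L$ falls below the constant required above, then $\log(1/\varepsilon)=O(1)$, and Proposition 3.3 gives the result.

Otherwise, let $k$ be the largest odd integer with $812Lk\le\log s$. Since $\varepsilon\ge1/s$, we have $k\ge1/(812c)-2$, which is large enough when $c$ is small. By (2), $f$ has size at most $s$. By (3), $\varepsilon\le\delta/2$. Finally, $Lk=\Theta(\log s)$, so
$$L^3k^2\theta=\begin{cases}\Theta\big((L\log s)^{3/2}\big)&\text{for majority blocks},\\ \Theta\big(L\log^2s\big)&\text{for parity blocks}.\end{cases}$$
In both cases $N=\Omega(D)$. ∎

## 5 Further Related Work

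**Guarantees for top-down induction.** Kearns and Mansour (1999) analyzed impurity-based algorithms as boosting under a weak learning assumption. The closest work to ours is Blanc, Lange and Tan (2020a). We use their potential function and their idea of setting majority or parity against less influential control variables. Their monotone example is a recursive chain with separate tribes at each level. Our selectors share the cost of the switches across blocks and stages.

Blanc, Lange and Tan (2020b) prove an $s^{\tilde\Omega(\log s)}$ lower bound for monotone outcomes in the agnostic setting. There the tree of size $s$ only approximates the outcome, so that bound does not apply to the problem studied here. Blanc, Lange, Qiao and Tan (2022) obtain faster proper learning by considering several influential variables at each node. Their trees need not be greedy.

**Influence and monotone selection.** Tribes are due to Ben-Or and Linial (1985). Selecting a function by a uniquely satisfied term goes back to constructions based on the random DNF of Talagrand (1996). Chen, Waingarten and Xie (2017) use this selector in property testing, and Kane (2013) uses a related one to build shallow monotone trees that are far from juntas. The code in Section 4.2 is the usual Gilbert–Varshamov packing.

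O'Donnell and Servedio (2007) proved that $I(f)\le\sqrt{\log s}$ for monotone $f$, using the path sum that appears in Lemma 4.2. A refinement for biased functions of bounded depth appears in Tal (2020). Lemma 4.2 is a version of that refinement for tree size.

**Actionability.** Liu et al. (2023) compare the prediction value and the action value of measurements under a fixed budget. They do not study the growth of trees. Our constructions show a similar contrast between predicting an outcome and finding what is pivotal for it.

## 6 Conclusion

We determined the worst-case size of top-down decision trees under the uniform distribution, up to a constant factor in the exponent, for $1/s\le\varepsilon\le1/4$. At constant error, monotonicity lowers the size from $s^{\Theta(\log s)}$ to $s^{\Theta(\sqrt{\log s})}$. The benefit shrinks with the error, and at $\varepsilon=1/s$ both sizes are $s^{\Theta(\log^2s)}$.

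Our analysis assumes exact statistics and does not give matching bounds for errors far below $1/s$. In the hard examples, a small tree first spends a group of measurements on learning which factors are pivotal. A natural next question is whether an efficient splitting rule can recognize such groups from random examples.
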